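# LOCAL CONVERGENCE OF THE GAUSS–NEWTON METHOD WITH CUBIC REGULARIZATION AND THE GEOMETRY OF THE SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how small the regularization parameter may be in the Gauss–Newton method with cubic regularization for constrained equations, assuming a Lipschitz-continuous derivative and the constrained local Lipschitzian error bound. For a parameter proportional to the power $\theta\ge0$ of the residual, local convergence was known for $\theta\le1$ and convex constraint sets. For any closed constraint set, with subproblems solved globally, we prove local convergence for $\theta<5/2$, and for $\theta<4$ if the solution set is locally convex. The rate is quadratic for $\theta\le1$. For larger $\theta$, the distances to the solution set have Q-orders at least $(8-2\theta)/3$ and $(7-\theta)/3$, respectively. For polyhedral constraints, these thresholds and orders are exact for every individual solution set that is locally neither a point nor the whole constraint set: they cannot be improved over the mappings with that solution set which satisfy the same assumptions. In particular, for polyhedral constraints and $5/2<\theta<4$, the method converges locally for all such mappings if and only if the solution set is locally convex.

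**Key words:** constrained equation; Gauss–Newton method; cubic regularization; error bound; nonisolated solution; convex solution set; superlinear convergence.

**AMS subject classifications.** 65J15, 49M15, 65K05.

## 1 Introduction

We consider the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

where $\Phi:\mathbb R^p\to\mathbb R^q$ is smooth and $P\subset\mathbb R^p$ is closed. Let $U$ be its solution set. From an iterate $u\in P\setminus U$, the Gauss–Newton method with cubic regularization moves to $u+v$, where $v$ is a global solution of

$$\text{minimize}\quad \frac12\|\Phi(u)+\Phi'(u)v\|^2+\frac13\sigma(u)\|v\|^3\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

Here $\sigma(u)>0$, so a solution exists, and it is unique when $P$ is convex. An iterate belonging to $U$ is left unchanged. We call the method *locally convergent at* $\bar u\in U$ if, for each $\varepsilon>0$, all its sequences starting in $P$ close enough to $\bar u$ stay within distance $\varepsilon$ of $\bar u$ and converge to points of $U$.

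Izmailov and Solodov [1, Theorem 2.2] proved local convergence at a quadratic rate under the constrained error bound

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|)\quad\text{as }u\in P\text{ tends to }\bar u. \tag{1.3}$$

They assume that $P$ is convex, $\Phi'$ is Lipschitz-continuous, $\sigma$ is bounded, and $\Phi(u)=O(\sigma(u))$. For the usual rule

$$\sigma(u)=\chi\|\Phi(u)\|^\theta,\qquad \chi>0,\ \theta\ge0, \tag{1.4}$$

this means $\theta\le1$. They report numerical signs of failure for $\theta\ge3.5$, and leave the range $1<\theta<3.5$ open.

The corresponding question has a longer history for the Levenberg–Marquardt method, in which the regularization term is quadratic. Its analysis under error bounds began with [2], and was extended in [3] to other exponents and in [4, 5] to convex constraints; see the survey [6]. Closest to our estimates is [7, Propositions 2 and 4], where steps longer than the distance to $U$ are allowed. For unconstrained problems under Lipschitzian assumptions, it gives the order $\min\{1+\theta,2,4-\theta\}$ for these distances. Cubic regularization for optimization under error bounds is treated in [8, 9], and global complexity of Gauss–Newton methods with higher-order regularization in [10]. We know of no earlier result relating the admissible exponents to the shape of $U$.

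We show that, for polyhedral $P$, this shape determines the threshold. The results for the rule (1.4), assuming (1.3) and a Lipschitz-continuous derivative, are as follows.

| $U$ near $\bar u$ | Local convergence holds for | Q-order of distances when $\theta\ge1$ | Local convergence can fail for |
|---|---|---|---|
| not convex | $\theta<5/2$ | $(8-2\theta)/3$ | every $\theta>5/2$ |
| convex, not a point | $\theta<4$ | $(7-\theta)/3$ | every $\theta\ge4$ |
| a point ($P$ convex) | every $\theta$ | $2$ | no $\theta$ |

Section 2 proves the positive statements. The first two rows need no convexity of $P$, so this assumption is removed from [1, Theorem 2.2] as well. The last row is the classical Gauss–Newton situation, included to complete the classification. Section 3 allows inexact solution of subproblems.

Section 4 proves the last column and the exactness of the two fractional orders, for polyhedral $P$ not coinciding with $U$ near $\bar u$. These statements hold for *every* solution set in the given row: any such problem can be modified, keeping $P$, $U$ and the assumptions, so that the worst behavior occurs. At $\theta=5/2$, nonconvex solution sets can behave either way.

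We finish with notation. Norms are Euclidean, $B(u,\varepsilon)$ is a closed ball, $d(u)=\operatorname{dist}(u,U)$, and $\widehat u$ is any point of $U$ nearest to $u$. We set

$$\ell(u,z)=\Phi(u)+\Phi'(u)(z-u),\qquad \alpha=\frac{4-\theta}{3}.$$

The set $U$ is *convex near* $\bar u$ if $U\cap B(\bar u,\varepsilon)$ is convex for some $\varepsilon>0$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A sequence $c_k\to0+$ has Q-order at least $\nu$ if $c_{k+1}=O(c_k^\nu)$, and exactly $\nu$ if $c_{k+1}\asymp c_k^\nu$.

## 2 Superlinear convergence with small regularization parameters

The following setting is used throughout.

**Assumption 2.1** *The set $P$ is closed, $\bar u\in U$, the mapping $\Phi$ has a Lipschitz-continuous derivative near $\bar u$, and (1.3) holds.*

Accordingly, fix $\delta,L,M,\kappa>0$ such that on $B(\bar u,2\delta)$ the derivative is $L$-Lipschitz and bounded by $M$, and

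$$\kappa^{-1}d(u)\le\|\Phi(u)\|\le Md(u)\quad\forall\,u\in P\cap B(\bar u,\delta). \tag{2.1}$$

Nearest points $\widehat u$ exist for $u\in B(\bar u,\delta)$, and

$$\|\Phi(z)-\ell(u,z)\|\le\frac L2\|z-u\|^2\quad\forall\,u,z\in B(\bar u,2\delta). \tag{2.2}$$

Convexity of $U$ will enter through the following linearized error bound:

$$d(z)=O(\|\Phi'(a)(z-a)\|)\quad\text{as }z\in P\text{ and }a\in U\text{ tend to }\bar u. \tag{2.3}$$

*Condition (2.3) holds whenever $U$ is convex near $\bar u$.* Indeed, $\Phi$ then vanishes on the segment joining $a$ and $\widehat z$, so $\Phi'(a)(\widehat z-a)=0$. Hence

$$\Phi(z)=\Phi'(a)(z-\widehat z)+o(d(z))=\Phi'(a)(z-a)+o(d(z)),$$

and (2.1) gives (2.3).

We shall use lower bounds on the parameter of the form

$$\|\Phi(u)\|^\theta=O(\sigma(u))\quad\text{as }u\in P\text{ tends to }\bar u. \tag{2.4}$$

**Theorem 2.1** *Let Assumption 2.1 hold, and let $\sigma:P\to\mathbb R_+$ be positive on $P\setminus U$ and bounded near $\bar u$. In each of the following cases, the method is locally convergent at $\bar u$, and its sequences $u^k\to u^*$ starting close enough to $\bar u$ have the stated rates.*

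*(a) It holds that $\|\Phi(u)\|^{5/2}/\sigma(u)\to0$ as $\Phi(u)\to0$, with $u\in P\setminus U$ in a fixed neighborhood of $\bar u$. Then convergence is Q-superlinear. If (2.4) holds with $\theta\in[1,5/2)$, both $\|u^k-u^*\|$ and $d(u^k)$ have Q-order at least $(8-2\theta)/3$.*

*(b) The set $U$ is convex near $\bar u$, or more generally (2.3) holds, and (2.4) holds with $\theta\in[1,4)$. Then $d(u^k)$ has Q-order at least $(7-\theta)/3$, and $\|u^k-u^*\|=O(d(u^k)^\alpha)$.*

*(c) The set $P$ is convex and $\bar u$ is isolated in $U$. Then convergence is quadratic.*

**Proof.** For $u\in P\setminus U$ near $\bar u$, let $v$ solve (1.2), and put

$$z=u+v,\quad \sigma=\sigma(u),\quad d=d(u),\quad d_+=d(z),\quad h=\|v\|+d,\quad \tau=d+(d^4/\sigma)^{1/3}.$$

Since $\sigma$ is bounded,

$$\sigma\tau^3\asymp\sigma d^3+d^4,\qquad \sigma\tau^2=O(d^2). \tag{2.5}$$

As in [1, 2], compare $v$ with the feasible point $\widehat u-u$ of (1.2). By (2.2), $\ell(u,\widehat u)=O(d^2)$, and so

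$$\frac12\|\ell(u,z)\|^2+\frac13\sigma\|v\|^3=O(\sigma\tau^3),\qquad h=O(\tau). \tag{2.6}$$

We check that $h\to0$ as $u\to\bar u$. In case (a), $\tau=o(d^{1/2})$. Under (2.4) with $\theta\in[1,4)$, we have $\tau=O(d^\alpha)$. In case (c), apply (2.1) at $\bar u+t(z-\bar u)\in P$ and let $t\to0+$. This gives $\|z-\bar u\|\le\kappa\|\Phi'(\bar u)(z-\bar u)\|$. Therefore, for $u$ near $\bar u$,

$$\|z-\bar u\|\le2\kappa\|\Phi'(u)(z-\bar u)\|=2\kappa\|\ell(u,z)-\ell(u,\bar u)\|=O(d^{3/2})$$

by (2.2), (2.5) and (2.6). Thus $h=O(d)$ in case (c).

Next, compare $v$ with $\widehat z-u$. This comparison replaces the first-order optimality condition used in [1], and needs no convexity. We have $d_+\le h$ and $\|\widehat z-u\|\le\|v\|+d_+\le2h$. Hence $\|\widehat z-u\|^3-\|v\|^3\le12h^2d_+$, and

$$\|\ell(u,z)\|^2\le\|\ell(u,\widehat z)\|^2+8\sigma h^2d_+=O(h^4+h^2d_+). \tag{2.7}$$

By (2.1) and (2.2), $d_+\le\kappa\|\ell(u,z)\|+\kappa Lh^2/2$. Consequently $d_+^2=O(h^4+h^2d_+)$, that is,

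$$d_+=O(h^2). \tag{2.8}$$

This yields $d_+=o(d)$ in case (a), and $d_+=O(d^2)$ in case (c).

In case (b), we claim that $d_+=O(d\tau)=O(d^{1+\alpha})$. If $\sigma\ge d$, then $\tau\le2d$, and the claim follows from (2.8). If $\sigma<d$, then (2.5) and (2.6) give $\ell(u,z)=O(d^2)$, whence

$$\Phi'(\widehat u)(z-\widehat u)=\ell(u,z)-\ell(u,\widehat u)+(\Phi'(\widehat u)-\Phi'(u))(z-\widehat u)=O(d\tau). \tag{2.9}$$

The claim now follows from (2.3) with $a=\widehat u$.

In all three cases, there are thus $C,\beta>0$ such that, for all sufficiently small $\varepsilon>0$,

$$\|v\|\le Cd^\beta,\qquad d_+\le d/2\qquad\forall\,u\in P\cap B(\bar u,\varepsilon). \tag{2.10}$$

Let $\|u^0-\bar u\|+Cd(u^0)^\beta/(1-2^{-\beta})\le\varepsilon$. By induction, all iterates lie in $B(\bar u,\varepsilon)$, and the lengths of the steps are summable. Hence $u^k\to u^*\in U$, and

$$e_k:=\|u^k-u^*\|\le\sum_{j\ge k}\|u^{j+1}-u^j\|=O(d(u^k)^\beta). \tag{2.11}$$

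Under (2.4) with $\theta\in[1,4)$, we may take $\beta=\alpha$. This completes (b) and (c).

In case (a), $\|u^{j+1}-u^j\|=o(d(u^j)^{1/2})$ as $j\to\infty$. Let $h_k$ be the value of $h$ at iteration $k$. Summation and (2.8) give $e_{k+1}=o(d(u^{k+1})^{1/2})=o(h_k)$. As $h_k\le2e_k+e_{k+1}$, we conclude that $e_{k+1}=o(e_k)$ and $h_k=O(e_k)$. Under (2.4), estimates (2.8) and (2.11) further give

$$d(u^{k+1})=O(d(u^k)^{2\alpha}),\qquad e_{k+1}=O(h_k^{2\alpha})=O(e_k^{2\alpha}).$$

This completes the proof. ∎

Case (a) with $\theta=1$ is the convergence assertion of [1, Theorem 2.2], now for any closed $P$. If $P$ is a finite union of closed convex sets, as with complementarity or sparsity constraints, (1.2) reduces to finitely many convex problems. Case (b) applies, under the error bound, to monotone equations on convex sets, and to KKT systems with a locally unique primal solution and nonunique multipliers.

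We first revisit the example behind the numerical evidence in [1].

**Example 2.1** Let $P=\mathbb R^2$ and $\Phi(u)=(2u_1(1+u_2),u_1^2)$, as in [1, Example 2.3]. The set $U=\{0\}\times\mathbb R$ is convex, and (1.3) holds at every solution other than $(0,-1)$. By Theorem 2.1, the rule (1.4) gives local convergence at all these solutions for every $\theta<4$. Thus the drift towards $(0,-1)$ observed in [1] for $\theta=3.5$ disappears when the starting point is close enough to such a solution.

The next example shows that the ratio in case (a) cannot be assumed merely bounded, even for polynomial mappings.

**Example 2.2** Given $\chi>0$, let $P=\mathbb R^2$, $u=(x,y)$, and

$$\varphi=\varphi(u)=x+y^2,\qquad \Phi(u)=\big(\varphi,\ K\varphi(y^2+16\varphi)\big),\qquad K=100\sqrt\chi.$$

Then $U$ is a parabola, and $d(u)\le|\varphi|\le\|\Phi(u)\|$. Suppose that $0<\sigma(u)\le\chi\|\Phi(u)\|^{5/2}$ for $u\notin U$ near $\bar u=0$. This covers (1.4) with any $\theta\ge5/2$.

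Take $u$ in the region $R=\{u\mid y>0,\ y^2/4\le\varphi\le y^2\}$, with $y$ small. For $v=(v_1,t)$ and $\rho=\varphi+v_1+2yt$, we have $\varphi(u+v)=\rho+t^2$ and

$$\ell(u,u+v)=\big(\rho,\ K((y^2+32\varphi)\rho+2y\varphi t-16\varphi^2)\big).$$

This vanishes at $\widetilde v=(-17\varphi,8\varphi/y)$, and $\|\widetilde v\|\le8y+O(y^2)$. Hence the solution of (1.2) satisfies

$$\|\ell(u,u+v)\|\le\Big(\frac23\sigma(u)\|\widetilde v\|^3\Big)^{1/2}\le19\sqrt\chi\,y^4.$$

It follows that $\rho=O(y^4)$ and $|2y\varphi t-16\varphi^2|\le0.19y^4+O(y^6)$. Dividing by $2y^2\varphi\ge y^4/2$, we obtain $|t/y-8\varphi/y^2|\le1/2$, so $3/2\le t/y\le17/2$. Therefore

$$\frac9{25}-O(y^2)\le\frac{\varphi(u+v)}{(y+t)^2}\le\Big(\frac{17}{19}\Big)^2+O(y^2).$$

Thus, as long as $y$ is below a fixed positive number, the next iterate lies in $R$ and $y$ is multiplied by at least $5/2$. All sequences starting at $(0,y)$ with small $y>0$ leave one fixed neighborhood of $\bar u$.

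## 3 Approximate solution of subproblems

The proof above uses optimality of $v$ only in two comparisons of objective values. Denote the objective function of (1.2) by $m_u$, and accept any feasible $v$ such that

$$m_u(v)\le m_u(\widetilde v)+\psi_0(u)+\psi_1(u)\|v-\widetilde v\|\quad\forall\,\widetilde v\in P-u. \tag{3.1}$$

The nonnegative tolerances are required to satisfy, as $u\in P$ tends to $\bar u$,

$$\psi_0(u)=O(\|\Phi(u)\|^4),\qquad \psi_1(u)=O\big(\sigma(u)\|\Phi(u)\|^2+\sigma(u)^{1/3}\|\Phi(u)\|^{8/3}\big). \tag{3.2}$$

In the notation of the preceding proof, $\psi_0(u)=O(d^4)$ and $\psi_1(u)=O(\sigma\tau^2)$.

The first comparison acquires the additional term $O(d^4+\sigma\tau^2h)$. It gives $\|v\|^3=O(\tau^3+\tau^2\|v\|)$, and hence $h=O(\tau)$. The additional term is then $O(\sigma\tau^3)$, so (2.6) remains valid.

The second comparison acquires the term $O(d^4+\sigma\tau^2d_+)$. By (2.5), this is $O(h^4+h^2d_+)$, so the final bound in (2.7) also remains valid. The rest of the proof is unchanged, and we obtain the following.

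**Theorem 3.1** *Under the assumptions of Theorem 2.1, its conclusions hold for all sequences whose displacements are feasible in (1.2) and satisfy (3.1)–(3.2), with iterates in $U$ left unchanged.*

For convex $P$, (3.1) holds whenever the distance from $-m_u'(v)$ to the normal cone to $P$ at $u+v$ is at most $\psi_1(u)$. Thus Theorem 3.1 contains the convergence assertion of [1, Theorem 3.1].

## 4 Exactness of the thresholds for a given solution set

In this section the parameter is given by (1.4), computed from the mapping to which the method is applied. We call $\widetilde\Phi:\mathbb R^p\to\mathbb R^{q+1}$ *equivalent* to $\Phi$ if it has a Lipschitz-continuous derivative near $\bar u$, and

$$\frac12\|\Phi(u)\|\le\|\widetilde\Phi(u)\|\le\frac32\|\Phi(u)\|\quad\forall\,u\in P. \tag{4.1}$$

Passing to an equivalent mapping preserves both $U$ and Assumption 2.1.

The first lemma describes steps that an equivalent mapping can produce. Prescribing iterates and then interpolating the data is a familiar device in complexity theory; see [11]. Here the interpolation must also preserve the solution set and the error bound.

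**Lemma 4.1** *Let Assumption 2.1 hold, and fix $\chi>0$ and $\theta\ge0$. For $i=1,2,\ldots$, let $x^i\in(P\setminus U)\cap B(\bar u,\delta/2)$ and $x^i+v^i\in P$. Suppose that $d_i=d(x^i)\to0$, the balls $B(x^i,d_i/4)$ are pairwise disjoint, and*

$$d_i=O(\|v^i\|),\qquad \|v^i\|=O(d_i^\alpha),\qquad \ell(x^i,x^i+v^i)=O(d_i\|v^i\|). \tag{4.2}$$

*Then there is a mapping equivalent to $\Phi$ for which $v^i$ is the unique solution of the subproblem at $x^i$, for all large $i$.*

**Proof.** Put $\sigma_i=\chi\|\Phi(x^i)\|^\theta$ and $r_i=2(\sigma_i\|v^i\|^3)^{1/2}$. By (2.1) and (4.2), $r_i=O(d_i^2)$. For large $i$, we can therefore define

$$\mu_i=\big(1-r_i^2/\|\Phi(x^i)\|^2\big)^{1/2}=1+O(d_i^2),$$

$$b^i=\begin{pmatrix}(\mu_i-1)\Phi(x^i)\\ r_i\end{pmatrix},\qquad D_i=-\frac1{\|v^i\|^2}\begin{pmatrix}\mu_i\Phi(x^i)+\Phi'(x^i)v^i\\ r_i/2\end{pmatrix}(v^i)^\top .$$

Then $b^i=O(d_i^2)$, and (4.2) gives $D_i=O(d_i)$.

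Take an infinitely differentiable function $\zeta$ on $\mathbb R^p$, equal to 1 near 0 and supported in $B(0,1/4)$. With $i_0$ large, set

$$G_i(u)=\zeta\Big(\frac{u-x^i}{d_i}\Big)\big(b^i+D_i(u-x^i)\big),\qquad \widetilde\Phi=(\Phi,0)+\sum_{i\ge i_0}G_i.$$

Uniformly on $\mathbb R^p$, we have $G_i=O(d_i^2)$, $G_i'=O(d_i)$ and $G_i''=O(1)$. The supports are disjoint. Hence the series converges uniformly together with its first derivatives, and the second derivatives of its partial sums are uniformly bounded. Its sum thus has a Lipschitz-continuous derivative. At points $u\in P$ of the support of $G_i$, (2.1) gives $\|\Phi(u)\|\ge3d_i/(4\kappa)$. So (4.1) holds if $i_0$ is large enough.

Let $i\ge i_0$. The vector $\widetilde\Phi(x^i)=(\mu_i\Phi(x^i),r_i)$ has norm $\|\Phi(x^i)\|$, so the parameter at $x^i$ is still $\sigma_i$. Also,

$$\widetilde\Phi(x^i)+\widetilde\Phi'(x^i)v^i=(0,r_i/2).$$

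The gradient of the subproblem's objective function at $v^i$ is therefore

$$-\frac{r_i^2}{4\|v^i\|^2}v^i+\sigma_i\|v^i\|v^i=0.$$

This function is strictly convex on $\mathbb R^p$, and $v^i$ is feasible, which proves the assertion. ∎

Since $d(\cdot)$ is 1-Lipschitz, the balls in Lemma 4.1 are disjoint whenever $d_{i+1}\le d_i/2$ for all $i$.

The second lemma shows that nonconvexity of $U$ forces curvature within a face of $P$. Its first step adapts the result of Behling and Iusem [12] that, without constraints, an error bound makes the solution set a manifold. Its last step is a midpoint argument of the kind used for sets of positive reach [13]. We also use the following consequence of Hoffman's bound [14]: if a polyhedron $P$ meets an affine subspace $H$, there is $C>0$ such that $\operatorname{dist}(w,P\cap H)\le C\operatorname{dist}(w,H)$ for all $w\in P$.

**Lemma 4.2** *Let Assumption 2.1 hold, let $P$ be polyhedral, and suppose that $U$ is not convex near $\bar u$. Then every neighborhood of $\bar u$ contains a point $a\in U\setminus\{\bar u\}$ with the following property. There are an affine subspace $A\ni a$, contained in $P$ near $a$, and a continuously differentiable curve $\gamma$ in $U\cap A$, defined near $0\in\mathbb R$, such that*

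$$\gamma(0)=a,\qquad\gamma'(s)=\xi+2s\eta+o(s),\qquad\|\xi\|=1,\qquad0<\|\eta\|\le2\kappa\|\Phi'(a)\eta\|. \tag{4.3}$$

**Proof.** Let $\Omega$ be an open ball centered at $\bar u$, of any radius not exceeding $\min\{\delta,1/(\kappa L)\}$. Describe $P$ by finitely many linear inequalities. Among the active index sets of points of $U\cap\Omega$, choose one, $I$, that is minimal by inclusion.

Let $A$ be the affine subspace where the constraints in $I$ hold as equalities, and let $E$ be the parallel linear subspace. Let $W$ consist of the points of $P\cap\Omega$ whose active set is $I$. Then $W$ is convex and relatively open in $A$. By minimality of $I$, the set $U$ coincides with $S=U\cap W$ near each point of $S$.

*Step 1: $S$ is a manifold.* For $b\in S$, put $T_b=E\cap\ker\Phi'(b)$ and $N_b=E\cap T_b^\perp$. Let $\Pi$ be the orthogonal projector onto $\Phi'(b)E$. By the Implicit Function Theorem, the solutions of $\Pi\Phi(u)=0$ in $A$ near $b$ form a graph

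$$\{b+y+g(y)\mid y\in T_b\text{ near }0\}.$$

Here $g$ takes values in $N_b$, has a Lipschitz-continuous derivative, and satisfies $g(0)=0$, $g'(0)=0$.

This graph contains $U$ near $b$. Conversely, let $u$ in the graph tend to $b$. Then $u,\widehat u\in W$, and $\Phi(u)=\Phi'(b)(u-\widehat u)+o(d(u))$. The first term on the right lies in the range of $\Pi$, while $\Pi\Phi(u)=0$. Hence $\Phi(u)=o(d(u))$, and (2.1) forces $u\in U$. So $U$ coincides with the graph near $b$.

*Step 2: the curved case.* Suppose that for some $b\in S$, the function $g$ is not identically zero in any neighborhood of 0. For $\eta\in N_b$ and small $t>0$, we have $b+t\eta\in P$ and $d(b+t\eta)=t\|\eta\|+o(t)$. By (2.1), $\|\eta\|\le\kappa\|\Phi'(b)\eta\|$. Thus $\|\eta\|\le2\kappa\|\Phi'(a)\eta\|$ for all $\eta\in N_b$ and all $a$ near $b$.

Choose a small $y$ with $g(y)\ne0$. The derivative of $s\mapsto g(sy)$ is Lipschitz-continuous and nonconstant on $[0,1]$. So the second derivative exists and belongs to $N_b\setminus\{0\}$ on a set of positive measure. Pick $s\in(0,1)$ in this set with $a=b+sy+g(sy)\ne\bar u$. Shifting and scaling the parameter of the curve $s\mapsto b+sy+g(sy)$ gives (4.3).

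*Step 3: the flat case is impossible.* Suppose now that $U$ coincides with $b+T_b$ near each $b\in S$. Then $T_b$ is locally constant on $S$. Fix $b^0\in S$, and put $H=b^0+T_{b^0}$ and $Q=P\cap H$.

The points $b\in H\cap S$ with $T_b=T_{b^0}$ form a nonempty, open and closed subset of the convex set $H\cap W$. Hence $U$ coincides with $H$ near every $b\in H\cap W$. For such $b$, apply (2.1) at $b+t(w-b)$ and let $t\to0+$. This gives

$$\operatorname{dist}(w,H)\le\kappa\|\Phi'(b)(w-b)\|\quad\forall\,w\in P. \tag{4.4}$$

Every $c\in Q\cap\Omega$ is the limit of the points $c+t(b^0-c)\in H\cap W$. Therefore $Q\cap\Omega\subset U$, and (4.4) extends to all $b\in Q\cap\Omega$.

Let $w\in U$ be close to a point of $Q\cap\Omega$, and let $c$ be its projection onto $Q$. Hoffman's bound, (4.4) and (2.2) yield

$$\|w-c\|\le C\kappa\|\Phi'(c)(w-c)\|\le\frac12C\kappa L\|w-c\|^2,$$

so $w=c$. Thus $Q\cap\Omega$ is relatively open in $U$.

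Take a ball $D=B(\bar u,r)\subset\Omega$, $r>0$, containing $b^0$. The sets $Q\cap D$ and $(U\cap D)\setminus Q$ are compact, and they partition $U\cap D$. Suppose the second is nonempty. Choose a closest pair $w^1,w^2$ from the two sets, at distance $\lambda>0$, and let $w\in P$ be its midpoint. Adding the expansions of $\Phi(w^1)=\Phi(w^2)=0$ at $w$ gives $\|\Phi(w)\|\le L\lambda^2/8$. Hence

$$d(w)\le\frac{\kappa L\lambda^2}8\le\frac{\lambda^2}{8r}\le\frac\lambda4,\qquad\|w-\bar u\|\le\sqrt{r^2-\lambda^2/4}\le r-\frac{\lambda^2}{8r}.$$

So $\widehat w\in U\cap D$, and $\widehat w$ is within $3\lambda/4$ of both $w^1$ and $w^2$. This contradicts the choice of the pair. Thus $U\cap D=Q\cap D$ is convex, contrary to the assumption. ∎

We can now prove the converse of Theorem 2.1.

**Theorem 4.1** *Let Assumption 2.1 hold, let $P$ be polyhedral, and let $\bar u$ belong to the closure of $P\setminus U$. For any $\chi>0$ and any $\theta$ in the ranges below, there is a mapping equivalent to $\Phi$ for which the method with the rule (1.4) behaves as follows.*

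*(i) Let $U$ be not convex near $\bar u$. If $1<\theta<5/2$, every neighborhood of $\bar u$ contains a sequence of iterates $u^k\to u^*\in U$ for which $d(u^k)$ and $\|u^k-u^*\|$ have Q-order exactly $(8-2\theta)/3$. If $\theta>5/2$, every neighborhood of $\bar u$ contains a cycle of period two.*

*(ii) Let $U$ be convex near $\bar u$, and let $\bar u$ be nonisolated in $U$. If $1<\theta<4$, there is a sequence of iterates $u^k\to\bar u$ for which $d(u^k)$ and $\|u^k-\bar u\|$ have Q-order exactly $(7-\theta)/3$. If $\theta\ge4$, there is a nonconvergent sequence of iterates having $\bar u$ as an accumulation point.*

**Proof.** (i) Take $a$ and $\gamma$ from Lemma 4.2. We place the iterates on tangent lines of $\gamma$. Define

$$\Gamma(s,t)=\gamma(s)+(t-s)\gamma'(s).$$

This point lies in $A$, and hence in $P$ for small $s$ and $t$. If $-1\le t/s\le1/2$, then (4.3) gives

$$\Gamma(s,t)-\gamma(t)=-(t-s)^2\eta+o(s^2),\qquad\Phi(\Gamma(s,t))=-(t-s)^2\Phi'(a)\eta+o(s^2).$$

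By (2.1) and the last inequality in (4.3), for sufficiently small $|s|$,

$$d(\Gamma(s,t))\asymp\|\Gamma(s,t)-\gamma(t)\|\asymp\|\eta\|s^2. \tag{4.5}$$

How small $|s|$ must be depends on the curve, but the constants in (4.5) depend only on $\kappa$ and $M$.

Starting from a small $s_{-1}>0$, define for $k\ge0$

$$s_k=\begin{cases}(\|\eta\|s_{k-1}^2)^\alpha&\text{if }1<\theta<5/2,\\ -s_{k-1}&\text{if }\theta>5/2,\end{cases}\qquad u^k=\Gamma(s_{k-1},s_k).$$

In the first case $1/2<\alpha<1$. In both cases, a small enough $s_{-1}$ ensures that $-1\le s_k/s_{k-1}\le1/2$, and that $\|\eta\|s_{k-1}^2/|s_k|$ is as small as we wish, uniformly in $k$. Since

$$v^k:=u^{k+1}-u^k=(\gamma(s_k)-u^k)+(s_{k+1}-s_k)\gamma'(s_k),$$

we obtain $\|v^k\|\asymp|s_k|$ and $d(u^k)\le\|v^k\|$. Also $\Phi'(\gamma(s_k))\gamma'(s_k)=0$, so (2.2) and (4.5) imply

$$\begin{aligned}\ell(u^k,u^{k+1})&=\ell(u^k,\gamma(s_k))+(s_{k+1}-s_k)\big(\Phi'(u^k)-\Phi'(\gamma(s_k))\big)\gamma'(s_k)\\&=O(d(u^k)\|v^k\|).\end{aligned}$$

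Finally, $|s_k|\le(\|\eta\|s_{k-1}^2)^\alpha$. This is an equality in the first case. In the second, it holds for small $s_{-1}$ because $2\alpha<1$. Thus all of (4.2) holds, with constants independent of $a$ and $\gamma$.

In the first case, $s_{k+1}=\|\eta\|^\alpha s_k^{2\alpha}$, $d(u^k)\asymp s_k^{1/\alpha}$ and $\|u^k-a\|\asymp s_k$. So the distances and the errors have Q-order exactly $2\alpha$, and we may assume that $d(u^{k+1})\le d(u^k)/2$. In the second case, the sequence alternates between two points. In either case, the balls $B(u^k,d(u^k)/4)$ about distinct points are disjoint.

By Lemma 4.2, this construction can be made at distinct points $a^j\to\bar u$, $a^j\ne\bar u$. Surround them by disjoint balls in $B(\bar u,\delta/2)$, with radii tending to zero. For each $j$, choose $s_{-1}$ so small that all the balls $B(u^k,d(u^k)/4)$ of the $j$th sequence lie in the ball about $a^j$.

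Enumerate the distinct points of all these sequences as $x^i$, with their displacements $v^i$. Then $d(x^i)\to0$, and Lemma 4.1 applies. It discards only finitely many points, so all but finitely many of the sequences are generated by the method for one equivalent mapping.

(ii) Choose $\xi\ne0$ such that the segment joining $\bar u$ and $\bar u+\xi$ lies in $U$. Choose $z\in P\setminus U$ close to $\bar u$, and put $e=z-\bar u$. By (2.3), $\Phi'(\bar u)e\ne0$. For a small $\bar s>0$ and $s,t\in[0,\bar s]$, the points

$$x(s,t)=\bar u+s\xi+te$$

lie in $P\cap B(\bar u,\delta/2)$. Since $\Phi(x(s,0))=0$ and $\Phi'(x(s,0))\xi=0$, we have

$$d(x(s,t))\asymp\|\Phi(x(s,t))\|\asymp t,\qquad \ell(x(s,t),x(s',t'))=O(t^2+t|s'-s|+t'). \tag{4.6}$$

Let $u^k=x(s_k,t_k)$, with $t_0>0$ small. If $1<\theta<4$, take $t_{k+1}=t_k^{1+\alpha}$ and $s_k=t_k^\alpha$. As $0<\alpha<1$, we get $\|u^{k+1}-u^k\|\asymp\|u^k-\bar u\|\asymp t_k^\alpha$, and both orders equal $1+\alpha$.

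If $\theta\ge4$, take $t_{k+1}=t_k^2$, with $s_k=0$ for even $k$ and $s_k=\bar s$ for odd $k$. Then $\alpha\le0$ and $\|u^{k+1}-u^k\|\asymp1$. The accumulation points are $\bar u$ and $\bar u+\bar s\xi$.

In both cases, (4.6) gives (4.2), and $d(u^{k+1})\le d(u^k)/2$. By Lemma 4.1, a tail of $\{u^k\}$ is generated by the method for an equivalent mapping. ∎

A sequence satisfying (4.2) for one value of $\theta$ satisfies it for all larger values. Hence subquadratic convergence can also be produced in case (i) with $\theta=5/2$. Combining Theorems 2.1 and 4.1 gives the following characterization.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, consider all mappings that have the solution set $U$ in $P$ and satisfy Assumption 2.1. Fix $\chi$ and $\theta$ in (1.4).*

*(a) For $5/2<\theta<4$, the method is locally convergent at $\bar u$ for all these mappings if and only if $U$ is convex near $\bar u$.*

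*(b) For $\theta\ge4$, it is locally convergent at $\bar u$ for all of them if and only if $\bar u$ is isolated in $U$.*

*(c) For $\theta>1$, it is locally convergent at $\bar u$ with a quadratic rate for all of them if and only if $\bar u$ is isolated in $U$.*

The mappings in Theorem 4.1 are only asserted to have Lipschitz-continuous derivatives. Example 2.2 shows that more smoothness does not raise the general threshold $5/2$.

We close with two examples marking the limits of the classification. The first shows that, in contrast with Example 2.2, some nonconvex solution sets admit the value $\theta=5/2$.

**Example 4.1** Let $P=\mathbb R^2$, $U=\{u\mid u_1=u_2^3\}$, $\bar u=0$, and $\theta=5/2$. Let $\Phi$ be any mapping with this solution set satisfying Assumption 2.1. The curvature of $U$ vanishes at $\bar u$, so $\Phi'(a)(b-a)=o(\|b-a\|^2)$ as $a,b\in U$ tend to $\bar u$.

In the proof of Theorem 2.1 we now have $\sigma<d$ and $\tau=O(d^{1/2})$. Thus (2.9) gives $\Phi'(\widehat u)(z-\widehat z)=O(d\tau)+o(\tau^2)=o(d)$. Since $\Phi(z)=\Phi'(\widehat u)(z-\widehat z)+o(d_+)$, (2.1) yields $d_+=o(d)$ as $u\to\bar u$. Hence (2.10) holds with $\beta=1/2$, and the method is locally convergent.

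The second shows that polyhedrality cannot be replaced by convexity in Theorem 4.1(i), although the proof of part (ii) uses only convexity of $P$.

**Example 4.2** Let $P$ be the unit disc and $U$ the unit circle, as for $\Phi(u)=\|u\|^2-1$. Consider any mapping with these $P$ and $U$ satisfying Assumption 2.1. For $a\in U$ near $\bar u$, the operator $\Phi'(a)$ vanishes on $a^\perp$, and $\|\Phi'(a)a\|\ge1/\kappa$. Therefore, for $z\in P$,

$$d(z)=1-\|z\|\le|\langle a,z-a\rangle|\le\kappa\|\Phi'(a)(z-a)\|.$$

So (2.3) holds, and every $\theta<4$ gives local convergence, although $U$ is not convex near any of its points.
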